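# A Direct Proof of the Stability of Fitted Value Function Iteration with Recursive Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Batista (2021) shows that value function iteration for a bounded convex (or concave) dynamic program remains geometrically stable when it is combined with an isotone and convex (or concave) approximation operator that preserves a strict boundary inequality. His proof rests on a fixed point theorem of Du (1990). This paper gives a short proof that does not invoke any fixed point theorem. Every iterate of the approximate Bellman operator is itself isotone and convex (or concave). Applying that iterate to the boundary inequality shows that the gap between the upper and lower value iterates shrinks by a fixed factor at each step.

## 1 Introduction

Recursive preferences allow economists to separate attitudes toward risk, ambiguity and intertemporal substitution. Models that use them seldom have closed-form solutions. A common remedy is fitted value function iteration, which alternates the Bellman operator $T$ with a function approximation operator $A$. With discounted additive rewards, this procedure converges when $A$ is nonexpansive, because $\hat T = A\circ T$ is then a contraction (Gordon 1995; Stachurski 2008).

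With recursive preferences, $T$ need not be a contraction. Ren and Stachurski (2018, 2020) work instead with monotonicity and convexity on a bounded interval of functions $[w_1,w_2]$. In their framework, the main theorem of Batista (2021, Theorem 3) states that $\hat T$ is geometrically stable if $A$ is an isotone and convex self-map of this interval that preserves the property of lying uniformly below $w_2$. A concave counterpart covers minimization. The proof takes properties of $T$ from Ren and Stachurski and checks that $\hat T$ meets the hypotheses of a theorem of Du (1990). That theorem supplies existence, uniqueness and the rate of convergence.

This paper proves both cases of Batista's theorem directly. The hypotheses are his, with one misprint corrected in section 3. In the maximization case, they give a $\lambda\in(0,1)$ such that

$$
\hat T w_2 \leqslant \lambda w_2+(1-\lambda)w_1 .
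$$

The iterate $\hat T^n$ is isotone and convex, so we may apply it to both sides:

$$
\hat T^{n+1} w_2 \leqslant \lambda\, \hat T^n w_2+(1-\lambda)\,\hat T^n w_1 .
$$

Hence each of the nested intervals $[\hat T^n w_1,\hat T^n w_2]$ is at most $\lambda$ times as wide as the one before it, and their common point is the fixed point. No other estimate is needed.

The closest earlier work is Du (1990), of which Zhang (2013, section 2.1) gives a textbook account. Bracketing all orbits between those of the two endpoints is a classical device, and the rate we obtain is Du's. The usual way to close the bracket, in the tradition of Krasnosel'skii (1964), is to introduce the ratio of the lower iterate to the upper one and derive a scalar recursion for it. Jaśkiewicz and Nowak (2026) and Khachatryan (2026) use such recursions under related hypotheses. Another route passes through the metric of Thompson (1963), as in Piotrowski and Cavalcante (2021). Our argument needs neither ratios nor a change of metric.

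Two other ingredients have precedents. Closure of isotone convex or concave maps under composition is standard. Batista uses it for $A\circ T$, and Sargent and Stachurski (2022, Corollary 5.1.7) use it to apply Du's theorem to a power of a map. Shrinking a gap by a fixed fraction at each step is also the pattern of the classical Markov–Doeblin proof of convergence for Markov chains. What this paper contributes is the step of applying the whole iterate to the boundary inequality, which we have not seen elsewhere.

Section 2 fixes notation and section 3 describes the model. Section 4 states and proves the theorem. Section 5 compares the proof with existing ones, and section 6 concludes.

## 2 Preliminaries

The terminology follows Batista (2021). For a nonempty metric space $\mathsf X$, write $bc\mathsf X$ for the Banach space of bounded continuous real functions on $\mathsf X$, with supremum norm $\|\cdot\|$. Functions are ordered pointwise. We write $f\ll g$, or $g\gg f$, if $g-f$ is bounded below by a positive constant.

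**Definition** (Order Interval). For $f\leqslant g$ in $bc\mathsf X$, let $[f,g]=\{v\in bc\mathsf X: f\leqslant v\leqslant g\}$.

This set is nonempty, closed and convex, and its diameter is $\|g-f\|$. Let $S$ be a self-map of an order interval $I$.

**Definition** (Isotonicity, Convexity and Concavity). $S$ is *isotone* if $v\leqslant v'$ implies $Sv\leqslant Sv'$. It is *convex* if $S(tv+(1-t)v')\leqslant tSv+(1-t)Sv'$ for all $v,v'\in I$ and $t\in[0,1]$, and *concave* if the reverse inequality always holds.

**Definition** (Geometric Stability). $S$ is *geometrically stable* on $I$ if it has exactly one fixed point $\hat v\in I$ and there are constants $\lambda\in(0,1)$ and $K$ with $\|S^nv-\hat v\|\leqslant\lambda^nK$ for every $n\in\mathbb N$ and $v\in I$.

We use completeness in its nested-set form: in a complete metric space, a decreasing sequence of nonempty closed sets whose diameters tend to zero has exactly one common point.

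## 3 Abstract MDP Model

The model is that of Ren and Stachurski (2018, 2020). States lie in $\mathsf X$ and actions lie in a metric space $\mathsf A$. The actions available at $x$ form the set $\Gamma(x)$, and $\mathbb G=\{(x,a):a\in\Gamma(x)\}$. Fix $w_1\leqslant w_2$ in $bc\mathsf X$. Let $\mathcal V$ be the set of Borel functions between $w_1$ and $w_2$, and let $\mathcal C=[w_1,w_2]$ be the set of continuous ones. An aggregator $H:\mathbb G\times\mathcal V\to\mathbb R$ gives the value of a state and an action for each continuation value. The following conditions hold throughout.

- **(A1)** $\Gamma$ is a continuous correspondence with nonempty compact values.
- **(A2)** $H(\cdot,\cdot,v)$ is Borel measurable for $v\in\mathcal V$ and continuous for $v\in\mathcal C$.
- **(A3)** If $v\leqslant v'$, then $H(x,a,v)\leqslant H(x,a,v')$ on $\mathbb G$.
- **(A4)** $w_1(x)\leqslant H(x,a,v)\leqslant w_2(x)$ for all $(x,a)\in\mathbb G$ and $v\in\mathcal V$.

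Maximization and minimization each require one more assumption.

**Assumption 1** (Convex Program). *The map $v\mapsto H(x,a,v)$ is convex for each $(x,a)\in\mathbb G$, and for some $\epsilon>0$ we have $H(x,a,w_2)\leqslant w_2(x)-\epsilon$ on $\mathbb G$.*

**Assumption 2** (Concave Program). *The map $v\mapsto H(x,a,v)$ is concave for each $(x,a)\in\mathbb G$, and for some $\epsilon>0$ we have $H(x,a,w_1)\geqslant w_1(x)+\epsilon$ on $\mathbb G$.*

**Remark.** Batista (2021) prints $H(x,a,w_2)$ in assumption 2. This is a misprint: his proof uses the version above, which is also Assumption 2.3 of Ren and Stachurski (2018). Under the printed version the theorem would be false. With one state, one action, $w_1=0$, $w_2=1$, $H(x,a,v)=v$ and $A$ the identity, all the printed hypotheses hold and every point is fixed.

The Bellman operator is given, for maximization and minimization respectively, by

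$$
Tv(x)=\max_{a\in\Gamma(x)}H(x,a,v)
\qquad\text{and}\qquad
Tv(x)=\min_{a\in\Gamma(x)}H(x,a,v).
$$

Berge's maximum theorem states that, under (A1), a continuous function on $\mathbb G$ attains its maximum and minimum over $a\in\Gamma(x)$, and that these values are continuous in $x$ (Aliprantis and Border 2006, Theorem 17.31). By (A2) and (A4), $T$ therefore maps $\mathcal C$ into itself. We need Berge's theorem only so that $A\circ T$ is defined.

## 4 Value Function Iteration with Function Approximation

The following is Theorem 3 of Batista (2021).

**Theorem 1** (Batista). *Suppose that (A1)–(A4) hold, that $A:\mathcal C\to\mathcal C$ is isotone, and that one of the following cases applies.*

*Maximization case: assumption 1 holds, $A$ is convex, and $Af\ll w_2$ whenever $f\in\mathcal C$ and $f\ll w_2$.*

*Minimization case: assumption 2 holds, $A$ is concave, and $Af\gg w_1$ whenever $f\in\mathcal C$ and $f\gg w_1$.*

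*Then $\hat T=A\circ T$ is geometrically stable on $\mathcal C$.*

*Proof.* Steps 1 to 3 treat the maximization case. Put $K=\|w_2-w_1\|$. Assumption 1 gives $Tw_2\ll w_2$, so $\hat Tw_2\leqslant w_2-\delta$ for some $\delta>0$. Choose $\lambda\in(0,1)$ with $(1-\lambda)K\leqslant\delta$. Then

$$
\hat Tw_2\leqslant\lambda w_2+(1-\lambda)w_1. \tag{1}
$$

**Step 1: every iterate $\hat T^n$ is isotone and convex.**

The operator $T$ has both properties because it is a pointwise maximum of isotone convex maps. If two self-maps $F$ and $G$ of $\mathcal C$ have both properties, then $F\circ G$ is isotone and

$$
FG(tv+(1-t)v')\leqslant F(tGv+(1-t)Gv')\leqslant tFGv+(1-t)FGv'.
$$

The claim follows because $\hat T^n$ is a composition of copies of $A$ and $T$.

**Step 2: the iterates lie in intervals that shrink geometrically.**

For $n\geqslant0$, let $\ell_n=\hat T^nw_1$, $u_n=\hat T^nw_2$ and $I_n=[\ell_n,u_n]$. By isotonicity, $\hat T^nv\in I_n$ for every $v\in\mathcal C$. Taking $v=\hat Tw_1$ and $v=\hat Tw_2$ shows that $I_{n+1}\subset I_n$. Now apply $\hat T^n$ to (1). By step 1,

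$$
u_{n+1}\leqslant\lambda u_n+(1-\lambda)\ell_n. \tag{2}
$$

Since $\ell_{n+1}\geqslant\ell_n$, this gives $u_{n+1}-\ell_{n+1}\leqslant\lambda(u_n-\ell_n)$. Thus $I_n$ has diameter at most $\lambda^nK$.

**Step 3: the common point of the intervals is the fixed point.**

By completeness, the sets $I_n$ have exactly one common point $\hat v$. By isotonicity, $\hat T$ maps $I_n$ into $I_{n+1}\subset I_n$. Hence $\hat T\hat v$ is also a common point, and $\hat T\hat v=\hat v$. For any $v\in\mathcal C$, both $\hat T^nv$ and $\hat v$ lie in $I_n$, so

$$
\|\hat T^nv-\hat v\|\leqslant\lambda^nK. \tag{3}
$$

In particular, every fixed point in $\mathcal C$ equals $\hat v$.

**Step 4: the minimization case.**

The aggregator $-H(x,a,-v)$ and the operator $v\mapsto-A(-v)$ satisfy the hypotheses of the maximization case on $[-w_2,-w_1]$. Their approximate Bellman operator is $v\mapsto-\hat T(-v)$. It is geometrically stable by steps 1 to 3, and therefore so is $\hat T$. $\square$

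The proof gives explicit constants, which are easy to read off for the averagers of Gordon (1995).

**Example** (Averagers). Let $w_1$ and $w_2$ be constant, and let $Af(x)=\sum_{j=1}^m\beta_j(x)f(x_j)$, where the weights $\beta_j$ are continuous, nonnegative and sum to one. Then $A$ is linear and isotone and leaves constants unchanged, so it meets the conditions of theorem 1. Under assumption 1 we have $\hat Tw_2\leqslant w_2-\epsilon$. Hence (3) holds for any $\lambda\in(0,1)$ with $(1-\lambda)K\leqslant\epsilon$, whatever the grid and the weights.

**Remark.** Inequality (2) also gives a stopping rule in the maximization case when the iteration starts from $w_2$. Since $\ell_n\leqslant\hat v\leqslant u_{n+1}$, we may replace $\ell_n$ by $\hat v$ in (2) and rearrange to obtain the pointwise bound

$$
0\leqslant u_{n+1}-\hat v\leqslant\frac{\lambda}{1-\lambda}\,(u_n-u_{n+1}).
$$

## 5 Comparison of Proof Techniques

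In the form used by Batista (2021), Du's theorem says that an isotone self-map $S$ of $[w_1,w_2]$ is geometrically stable if it is convex with $Sw_2\ll w_2$, or concave with $Sw_1\gg w_1$. The opening of our proof and step 1 do the same work as Batista's verification of these hypotheses. Steps 2 and 3 replace Du's theorem. They use nothing else about $\hat T$, so they also prove that theorem as just stated. The relevant comparison is therefore with other proofs of Du's theorem.

We first give the ratio method, in our own condensed paraphrase. Take the concave case and translate the interval so that $w_1=0$. Choose $\lambda\in(0,1)$ with $S0\geqslant(1-\lambda)w_2$, and write $\ell_n=S^n0$ and $u_n=S^nw_2$. Define

$$
t_n=\max\{t\in[0,1]:\ell_n\geqslant tu_n\}.
$$

Isotonicity, concavity along the segment from $0$ to $u_n$, and the bound $w_2\geqslant u_{n+1}$ give

$$
\ell_{n+1}\geqslant S(t_nu_n)\geqslant t_nu_{n+1}+(1-t_n)S0\geqslant\big(t_n+(1-t_n)(1-\lambda)\big)u_{n+1}.
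$$

This yields the recursion $1-t_{n+1}\leqslant\lambda(1-t_n)$. One then returns from ratios to distances through $u_n-\ell_n\leqslant(1-t_n)u_n\leqslant\lambda^nw_2$, and finishes as in step 3.

The ratio method thus needs an auxiliary sequence, an estimate with changing weights to propagate it, and a conversion back to the norm. Inequality (2) replaces all three, and it is simply the image of (1) under $\hat T^n$. It also gives more information. Besides the bound $\lambda^nK$, it shows that the gap itself contracts by the factor $\lambda$ at every state and every iteration.

A proof through Thompson's metric has more parts. One must move the problem into the interior of a cone, establish a contraction in that metric, check completeness, apply Banach's theorem, and compare the metric with the norm.

Both of these methods extend to subhomogeneous maps that are not concave, and we make no such claim for ours. That extra generality plays no role in theorem 1.

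## 6 Conclusion

Under the hypotheses of theorem 1, the approximate Bellman operator moves one endpoint of the interval of candidate value functions at least a fixed fraction of the way toward the other. Because its iterates are isotone and convex (or concave), the same is true at every later stage. Geometric stability follows from this observation and the completeness of $bc\mathsf X$.

## References

Aliprantis, Charalambos D. and Kim C. Border (2006). *Infinite Dimensional Analysis: A Hitchhiker's Guide*. 3rd ed. Springer.

Batista, Quentin (2021). "Approximate Dynamic Programming with Recursive Preferences". Manuscript, June 2021.

Du, Yihong (1990). "Fixed points of increasing operators in ordered Banach spaces and applications". In: *Appl. Anal.* 38.1-2, pp. 1–20.

Gordon, Geoffrey J. (1995). "Stable Function Approximation in Dynamic Programming". In: *Mach. Learn. Proc. 1995*.

Jaśkiewicz, Anna and Andrzej S. Nowak (2026). *On the Bellman equation in recursive stochastic dynamic programming with the CES aggregator*. arXiv: 2607.23475.

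Khachatryan, Khachatur A. (2026). *On Fixed Points of Nonlinear Monotone and Strongly Concave Operators Acting in Normal Cones*. arXiv: 2604.17294.

Krasnosel'skii, Mark A. (1964). *Positive Solutions of Operator Equations*. Noordhoff.

Piotrowski, Tomasz and Renato L. G. Cavalcante (2021). *The fixed point iteration of positive concave mappings converges geometrically if a fixed point exists: implications to wireless systems*. arXiv: 2110.11055.

Ren, Guanlong and John Stachurski (2018). *Dynamic Programming with Recursive Preferences: Optimality and Applications*. arXiv: 1812.05748. Version of June 2020.

Ren, Guanlong and John Stachurski (2020). "Dynamic Programming with Value Convexity". Manuscript.

Sargent, Thomas J. and John Stachurski (2022). *Economic Networks: Theory and Computation*. arXiv: 2203.11972.

Stachurski, John (2008). "Continuous state dynamic programming via nonexpansive approximation". In: *Comput. Econ.* DOI: 10.1007/s10614-007-9111-5.

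Thompson, Anthony C. (1963). "On certain contraction mappings in a partially ordered vector space". In: *Proc. Amer. Math. Soc.* 14, pp. 438–443.

Zhang, Zhitao (2013). *Variational, Topological, and Partial Order Methods with Their Applications*. Springer.
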